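# EVENT-TRIGGERED CONVEX ALLOCATION OF $m$ RESOURCES WITH $\tilde O(m)$ MESSAGES PER LINK AND $\tilde O(m)$ GRADIENT MEASUREMENTS PER AGENT

Claude

*Autonomous unpublished manuscript*

We study convex resource allocation by $N$ agents on a connected graph with a given rooted spanning tree. There are $m$ resource constraints. Agent $i$ has $n_i$ variables, a bounded convex cost accessed through values and subgradients, and a bounded convex constraint set accessed through separation. We give a deterministic event-triggered algorithm that reaches accuracy $\varepsilon$, in cost and in constraint violation, in $O(mL)$ price rounds. Here $L=\ln\lceil 100N/(\rho\varepsilon)\rceil$, and $\rho$ is the inner radius of the normalized constraint sets. A round sends $O(m+\log^3N)$ numbers over each tree link, and agent $i$ makes $O((n_i+m)L\log^2N)$ measurements in the entire run. For $n_i=m$, earlier methods with logarithmic dependence on accuracy and conditioning paid an extra factor $m$ in measurements or an extra factor $N$ in communication. For the classical problem, with $n_i=m$, no local constraints and smooth strongly convex costs with known constants, gradients alone suffice. The convergence is then exponential, and both counts depend only polylogarithmically on the condition number. Local arithmetic is not counted.

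*Keywords:* distributed optimization, event-triggered strategy, resource allocation, dual decomposition, oracle complexity

*Classification:* 90C25, 90C60, 93A14

## 1. INTRODUCTION

A network that allocates resources among its agents has two expenses. The agents must exchange messages, and each must measure the gradient of its own cost. Event-triggered algorithms try to incur these expenses only when necessary (see [13, 15]). Yu, Deng, Zhou and Zeng [25] equipped the allocation dynamics of [24] with two separate triggers, one for communication and one for gradient measurement, and reported savings of both kinds in simulation. Their design raises a quantitative question. How small can the two counts be in the same run, and must a saving in one be paid for in the other?

When the number $m$ of resources is unrestricted, the answer is well understood. For smooth strongly convex costs with condition number $\kappa$, accelerated methods make both counts proportional to $\sqrt\kappa\log(1/\varepsilon)$, and this is optimal [18, 23]. Sliding methods separate the two counts for nonsmooth consensus problems, with polynomial dependence on $1/\varepsilon$ [14]. In many allocation problems, however, $m$ is moderate, while the costs are ill-conditioned, nonsmooth or constrained. One then wants bounds that are logarithmic in both accuracy and conditioning. Two approaches give such bounds, and each is economical in only one of the two expenses.

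The first is price decomposition [5]. A cutting-plane method finds the prices in $\tilde O(m)$ rounds, and an allocation can be recovered from the agents' replies [19, 20]. Each reply, however, solves a local convex program, at a cost of $\tilde O(n_i)$ measurements for an agent with $n_i$ variables. The two complexities multiply. Price mechanisms with computationally bounded agents were studied already in [8].

The second is the method of Dong, Jiang, Lee, Padmanabhan and Ye [6], which needs only $\tilde O(\sum_i n_i)$ measurements in total. Ghadiri et al. [9] extended it to weighted counts and gave a blackboard implementation. These methods update a global model after every measurement, so their bound on the number of network-wide updates is also $\tilde O(\sum_i n_i)$.

For $n_i=m$, with logarithmic factors omitted, the bounds compare as follows.

| Method | $m$-vectors per link | Measurements per agent |
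|---|---|---|
| Accelerated gradient on a spanning tree (smooth, strongly convex costs) | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Cutting planes for prices and for local problems | $m$ | $m^2$ |
| [6, 9] | $Nm$ | $m$ on average |
| This paper | $m$ | $m$ |

This paper shows that the better bound in each column can be had in a single run. Its contributions are the following.

(i) For bounded convex problems with local constraints and first-order oracles, we give a deterministic algorithm with $\tilde O(m)$ price rounds in which agent $i$ makes $\tilde O(n_i+m)$ measurements (Theorem 3.4). The number of rounds is that of a dual cutting-plane method whose agents have free exact solvers. If $n_i\ge m$, the whole price search costs an agent, up to logarithms, as much as one solution of its own subproblem. To our knowledge, no earlier method attains both bounds.

(ii) In the setting of [25], where only gradients are measured, and with known convexity and smoothness constants, we obtain exponential convergence with $\tilde O(m)$ messages per link and $\tilde O(m)$ measurements per agent for each constant-factor reduction of the error (Theorem 3.5).

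The algorithm never solves a local problem. Each agent holds an outer approximation of its epigraph, and a coordinator holds an outer approximation of the region under the dual function. Each of these $N+1$ parties measures, or calls for a round, at the point where a Gibbs measure on its approximation has changed by a fixed amount of relative entropy. One potential function then pays for both kinds of event. A round is cut short as soon as the agents together have done enough work, which limits the loss when an announced price proves to be poor.

Several ingredients are borrowed. Cutting an outer approximation at a Gibbs mean, with a log-partition potential, comes from [6], and weighting the blocks comes from [9]. We also use dual averaging [21], the look-ahead argument of online learning [12], multiplicative weights [1], and the serious and null steps of bundle methods [11]. The stopping rule adapts ideas from selection [7] and distributed counting [4]. What is new is their combination into a scheme in which measurements need not be reported one by one.

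The algorithm uses a spanning tree and a root, and we do not bound its local arithmetic. Its measurement count is optimal up to logarithms when $n_i=m$ (Section 4.1). We prove no lower bound on communication.

Section 2 states the problem and collects the tools. Section 3 presents the algorithm and proves the two theorems. Section 4 contains two examples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm. A convex body is a compact convex set with nonempty interior, and $\mathrm{vol}$ is its volume. $\mathrm{KL}(\mu\|\mu')$ is relative entropy. Constants in $O(\cdot)$ are absolute. $\tilde O(\cdot)$ hides polylogarithmic factors in $N$, the dimensions, the accuracy and the conditioning.

## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Graph theory

The agents $1,\dots,N$, with $N\ge2$, are the vertices of an undirected graph $\mathcal G$.

**Assumption 2.1.** The graph $\mathcal G$ is connected, a rooted spanning tree is given, and the agents know $N$.

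Besides acting as an agent, the root runs a process called the *coordinator*, which has index $0$. All communication is by *sweeps*. A sweep sends one message over each tree edge. In a downward sweep the root's message is relayed to everyone. In an upward sweep each agent waits for its children and sends one combined message to its parent, for instance a partial sum. A sweep is *long* if its messages contain $O(m)$ numbers, and *short* if they contain $O(\log^2N)$ numbers.

The following lemma is known [10, 17]. We include its short proof.

**Lemma 2.2.** Suppose that $k\ge1$ of the agents hold one number each. After one short sweep the root can select one of these numbers, $t$, such that at most $3k/4$ of them are less than $t$ and at least $k/4$ are at most $t$.

*Proof.* Let $b=2\lceil\log_2N\rceil$, and give each number mass $1$. An agent pools its own item with those of its children. Whenever it has $2b$ items of the same mass $2^j$, it sorts them, keeps every second one, and doubles the masses of those kept. It then forwards fewer than $2b$ items of each mass, which is $O(\log^2N)$ numbers.

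One such operation preserves the total mass and changes the mass of any half-line by at most $2^j$. For a given $j$ it occurs at most $k/(2b\,2^j)$ times in the whole tree, and it occurs for at most $\lceil\log_2N\rceil$ values of $j$. So the mass of any half-line changes by at most $k/4$ in total. The root takes a weighted median of its items. □

### 2.2. Problem statement

We consider

$$
\min\ F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N(A_ix_i-d_i)=0,\qquad x_i\in\Omega_i\subseteq\mathbb R^{n_i}, \tag{1}
$$

where $A_i\in\mathbb R^{m\times n_i}$ and $d_i\in\mathbb R^m$ are known to agent $i$ only. Let $F^*$ be the optimal value, $x^*$ an optimal solution, and $n=\max_i n_i$. The dimensions $m$ and $n$ are known to all. We treat two settings.

**Assumption 2.3.** Problem (1) is feasible. Each $\Omega_i$ is a convex body in the unit ball and contains a ball of known radius $\rho\in(0,1]$. Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, with $|f_i|\le1$ on $\Omega_i$. Moreover, $\|A_ix-d_i\|\le1$ whenever $\|x\|\le1$.

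The bounds by $1$ are a choice of units. In this setting, a *measurement* by agent $i$ at $x\in\Omega_i$ returns $f_i(x)$ and a subgradient at $x$. At $x\notin\Omega_i$ it returns a vector $a\ne0$ with $a^T(x'-x)\le0$ for all $x'\in\Omega_i$. An *$\varepsilon$-solution* is a point $x$ with

$$
x_i\in\Omega_i\ \text{ for all } i,\qquad F(x)\le F^*+\varepsilon,\qquad \Big\|\sum_{i=1}^N(A_ix_i-d_i)\Big\|\le\varepsilon .
$$

**Assumption 2.4.** For all $i$ we have $n_i=m$, $A_i=I_m$ and $\Omega_i=\mathbb R^m$. Each $f_i$ is $\omega$-strongly convex and has a $\theta$-Lipschitz gradient, where $\omega,\theta>0$ are known. We write $\kappa=\theta/\omega$.

This is the problem class of [25]. In this setting a measurement returns only $\nabla f_i(x)$.

### 2.3. Gibbs measures

Fix a convex body $P^0\subset\mathbb R^\nu$. For a convex body $P\subseteq P^0$, a weight $w>0$ and an affine function $E$, let $\mu(P,w,E)$ be the probability measure on $P$ with density proportional to $e^{-E/w}$. Define the potential

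$$
V(P,w,E)=w\ln\Big(\frac1{\mathrm{vol}\,P^0}\int_Pe^{-E(z)/w}\,dz\Big).
$$

We use two standard facts. First, a closed halfspace that contains the mean of a log-concave distribution has probability at least $1/e$ (Grünbaum's inequality, [16, Lemma 5.12]). Second, $|\mu(S)-\mu'(S)|\le\sqrt{\mathrm{KL}(\mu\|\mu')/2}$ for every measurable set $S$ (Pinsker's inequality).

**Lemma 2.5.** Let $g$ be affine. For $u\ge0$ let $\mu_u=\mu(P,w,E+ug)$, let $z_u$ be the mean of $\mu_u$, and let $D(u)=\mathrm{KL}(\mu_u\|\mu_0)$.

(a) $V(P,w,E)$ does not increase when $P$ shrinks or $w$ increases.

(b) Let $\Gamma\ge1$, and let $K\subseteq P$ be a convex body with $\mathrm{vol}\,K\ge\Gamma^{-\nu}\,\mathrm{vol}\,P^0$. If $|E|\le M$ on $P^0$, then
$$V(P,w,E)\ge-\min_KE-2M\Gamma^{-5}-6\nu w\ln\Gamma .$$

(c) We have $0\le D'(u)\le u\max_{P^0}|g|^2/w^2$, and

$$V(P,w,E+ug)=V(P,w,E)-u\,g(z_u)-wD(u), \tag{2}$$

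$$V(P,w,E+tg)\le V(P,w,E)-t\,g(z_u)\qquad(0\le t\le u). \tag{3}$$

(d) Let $D(u)\le1/8$. Suppose that a convex body $P'$ is obtained from $P$ by removing an open halfspace whose closure contains $z_u$. Then $V(P',w,E)\le V(P,w,E)-w/16$.

*Proof.* (a) The number $e^{V}$ is the power mean of exponent $1/w$ of the function $1_Pe^{-E}$ under the uniform distribution on $P^0$. Power means are nondecreasing in the function and in the exponent.

(b) Shrink $K$ by the factor $\Gamma^{-5}$ towards a minimizer of $E$ on $K$. The resulting set has volume at least $\Gamma^{-6\nu}\mathrm{vol}\,P^0$, and on it $E\le\min_KE+2M\Gamma^{-5}$. Restrict the integral to this set.

(c) Put $\psi(u)=V(P,w,E+ug)$. Then $\psi'(u)=-g(z_u)$ and $\psi''(u)=\mathrm{Var}_{\mu_u}(g)/w$. Also
$$w\ln(d\mu_u/d\mu_0)=-ug+\psi(0)-\psi(u).$$
Integrating against $\mu_u$ gives (2). Differentiating (2) gives $D'(u)=u\,\mathrm{Var}_{\mu_u}(g)/w^2$. The function $t\mapsto\psi(t)-\psi(0)+t\,g(z_u)$ is convex, vanishes at $0$ and is nonpositive at $u$. This gives (3).

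(d) The removed halfspace has $\mu_u$-measure at least $1/e$. By Pinsker's inequality its $\mu_0$-measure is at least $1/e-1/4>1/16$. Hence $V$ changes by at most $w\ln(1-1/16)\le-w/16$. □

## 3. DISTRIBUTED OPTIMIZATION ALGORITHM

### 3.1. The algorithm

Let Assumptions 2.1 and 2.3 hold, and fix $\varepsilon\in(0,1]$. Set

$$
\Gamma=\Big\lceil\frac{100N}{\rho\varepsilon}\Big\rceil,\qquad L=\ln\Gamma,\qquad T=\Gamma^2,\qquad \Lambda=\frac{3N}\varepsilon,\qquad B=\frac{5N^2}\varepsilon,
$$

$$
\eta=\frac1m,\qquad \nu_i=n_i+m,\qquad R=\lceil1800\,mL\rceil,\qquad J=1+\lfloor\log_{4/3}N\rfloor,\qquad \beta=\frac m{3JR}.
$$

Note that $N(2+\Lambda)+1\le B\le\Gamma^2$ and $\beta\le1$. Let $\gamma$ be the largest integer power of $2$ not exceeding $1/(64\,TB^2N^2(n+m)^2)$.

**State.** All parties know a number $\tau\in[0,T]$ and a vector $\xi\in\mathbb R^m$, both initially zero. The vector $\xi$ accumulates past prices, and $\|\xi\|\le\Lambda\tau$ will always hold.

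Agent $i$ works with points $z=(x,r)\in\mathbb R^{n_i+1}$. Put

$$
K_i=\{(x,r):x\in\Omega_i,\ f_i(x)\le r\le2\},\qquad P_i^0=\{(x,r):\|x\|\le1,\ |r|\le2\},
$$

$$
\ell_i(z,\lambda)=r+\lambda^T(A_ix-d_i),\qquad E_i(z)=\tau r+\xi^T(A_ix-d_i).
$$

The agent keeps a convex body $P_i$ with $K_i\subseteq P_i\subseteq P_i^0$, initially $P_i^0$. It also keeps a weight $w_i$, initially $1/(N\nu_i)$.

The coordinator works with points $(\lambda,v)\in\mathbb R^{m+1}$. It keeps a convex body $P_0$, initially
$$P_0^0=\{(\lambda,v):\|\lambda\|\le\Lambda,\ |v|\le2B\}.$$
Its weight is always $w_0=\eta$, and its affine functions are $E_0(\lambda,v)=-\tau v$ and $g_0(\lambda,v)=-v$.

**Tests.** A *test* of a point $z\in P_i^0$ either accepts or rejects it. A test is *sound* if every rejection supplies an open halfspace that is disjoint from $K_i$ and whose closure contains $z$.

The *exact test* of $z=(x,r)$ makes one measurement at $x$.

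- If $x\notin\Omega_i$, it rejects with the halfspace $\{(x',r'):a^T(x'-x)>0\}$, where $a$ is the returned vector.
- If $x\in\Omega_i$ and $r<f_i(x)$, it rejects with $\{(x',r'):r'-r<a^T(x'-x)\}$, where $a$ is the returned subgradient.
- Otherwise $z\in K_i$, and it accepts.

This test is sound.

**The trigger.** Given $(P,w,E,g)$ and a positive multiple $U\le T$ of $\gamma$, define, in the notation of Lemma 2.5,

$$
u=\max\{t\in\gamma\mathbb Z:\ 0<t\le U,\ D(t)\le1/8\}. \tag{4}
$$

The trigger returns the step $u$ and the mean $z_u$. In every use below, $|g|\le2B$ and $w\ge1/(N(n+m))$. By Lemma 2.5(c) and the choice of $\gamma$, the function $D$ then grows by at most $1/16$ between consecutive multiples of $\gamma$ in $[0,T]$. So $u$ exists, and

$$
u<U\quad\Longrightarrow\quad D(u)\ge1/16. \tag{5}
$$

**A round** has three parts.

*Part 1: the price.* The coordinator applies (4) to $(P_0,\eta,E_0,g_0)$ with $U=T-\tau$. It obtains a step, called the *horizon* $H$, and a mean $(\bar c,\bar v)$. It broadcasts $H$ and a rounded price $c$ with $\|c\|\le\Lambda$ and $\|c-\bar c\|\le1/(NT)$. Each agent sets $g_i=\ell_i(\cdot,c)$ and sets its *position* $s_i$ to $0$.

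*Part 2: the measurements.* An agent with $s_i<H$ can make a *move*. It applies (4) to $(P_i,w_i,E_i+s_ig_i,g_i)$ with $U=H-s_i$, obtains a step $u$ and a mean $z$, and tests $z$.

- If $z$ is rejected, the agent removes the supplied halfspace from $P_i$ and keeps its position.
- If $z$ is accepted, the agent records $y_i(s)=z$ for $s\in[s_i,s_i+u)$ and increases $s_i$ by $u$.

In both cases the current weight $w_i$ is called the *charge* of the move, and afterwards $w_i$ is multiplied by $1+\beta/\nu_i$.

Moves are made in *stages*. In the first stage all agents are *active*. In a stage with $k$ active agents, each of them makes moves until

$$
s_i=H\qquad\text{or}\qquad\text{its charges in this stage add up to at least }\eta/k. \tag{6}
$$

The root then applies Lemma 2.2 to the positions of the active agents and broadcasts the result as the new horizon $H$. Agents with $s_i\ge H$ become inactive, and the number of remaining active agents is summed and broadcast. Part 2 ends when this number is zero.

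The horizon never increases, and each stage leaves at most three quarters of its active agents active. So there are at most $J$ stages. Let $h$ be the final horizon. Every agent ends with $s_i\ge h$.

*Part 3: the decision.* If $h=0$, the round ends and is called *serious*. Otherwise agent $i$ forms
$$\bar y_i=\frac1h\int_0^hy_i(s)\,ds .$$
One long sweep sums the rounded coefficients of the affine functions $\ell_i(\bar y_i,\cdot)$. It gives the coordinator an affine function $p$ with

$$
\Big|p(\lambda)-\sum_{i=1}^N\ell_i(\bar y_i,\lambda)\Big|\le\frac1T\qquad(\|\lambda\|\le\Lambda). \tag{7}
$$

In particular, $|p(\lambda)|\le B$ for $\|\lambda\|\le\Lambda$. The coordinator broadcasts which of two cases holds.

- If $p(\bar c)\ge\bar v$, the round is *serious*. Everyone replaces $(\tau,\xi)$ by $(\tau+h,\xi+hc)$.
- If $p(\bar c)<\bar v$, the round is *null*, and $(\tau,\xi)$ is unchanged. The coordinator stores $p$ and removes $\{v>p(\lambda)\}$ from $P_0$. Agent $i$ stores $\bar y_i$.

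In either case the agents keep their current bodies and weights.

**Output.** The algorithm stops when $\tau=T$ or after $R$ rounds. Let $p^j$ and $\bar y_i^j$ be the data stored in the null rounds. The coordinator chooses convex weights $\pi_j$ that minimize $\max_{\|\lambda\|\le\Lambda}\sum_j\pi_jp^j(\lambda)$. By Carathéodory's theorem it may take at most $m+2$ of them nonzero. It rounds these to convex weights $\hat\pi_j$ with $\sum_j|\hat\pi_j-\pi_j|\le\varepsilon/(2B)$ and broadcasts them. Agent $i$ outputs

$$
(\hat x_i,\hat r_i)=\sum_j\hat\pi_j\,\bar y_i^j .
$$

**Remark 3.1.** Rule (4) triggers measurements, and rule (6) triggers communication. An agent evaluates both from its own data and the last broadcasts. An agent whose Gibbs measure is insensitive to the current price reaches the horizon with a single accepted test, while another agent may make many tests in the same round.

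**Remark 3.2.** The positions $s_i$ are computed quantities and not physical times. The algorithm needs no clocks and tolerates arbitrary finite delays. It generates finitely many events, and any minimum waiting time between them can be imposed without changing the result. Zeno behavior therefore cannot occur.

### 3.2. Convergence and complexity

The main estimate uses only the soundness of the tests. This generality is needed in Section 3.3.

**Lemma 3.3.** Let Assumptions 2.1 and 2.3 hold, and let the agents use any sound tests. The number $q_i$ of tests made by agent $i$ satisfies

$$
q_i=O(\nu_iL\log^2N),\qquad \frac1N\sum_{i=1}^N\frac{q_i}{\nu_i}=O(L\log N). \tag{8}
$$

The output is well defined, $(\hat x_i,\hat r_i)$ is a convex combination of points accepted by agent $i$, and

$$
\sum_{i=1}^N\hat r_i+\Lambda\Big\|\sum_{i=1}^N(A_i\hat x_i-d_i)\Big\|\le F^*+\varepsilon. \tag{9}
$$

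*Proof.* The argument has four steps.

**Step 1: The weights and the number of tests.**

Let $W=\sum_{i=1}^N\nu_iw_i$. Initially $W=1$, and each move raises $W$ by $\beta$ times its charge. We claim that

$$
W\le2\quad\text{throughout the run}. \tag{10}
$$

Suppose otherwise. List the moves stage by stage, respecting each agent's own order, and stop at the first move that makes $W>2$. Just before this move we have $\sum_{i=1}^N w_i\le2/m=2\eta$, because $\nu_i\ge m$.

Consider the listed moves of one stage with $k$ active agents. By (6), the charges of one agent, apart from its last one, add up to less than $\eta/k$. Weights only increase, so the last charges of all agents add up to at most $2\eta$. The stage therefore has total charge at most $3\eta$. There are at most $JR$ stages, so $W\le1+3\beta\eta JR=2$ after the last listed move. This contradiction proves (10).

At the end of the run, $\nu_iw_i=(1+\beta/\nu_i)^{q_i}/N\le2$. Since $\beta/\nu_i\le1$, this gives
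$$q_i\le2\nu_i\ln(2N)/\beta .$$
The total charge is at most $1/\beta$ by (10), and each move of agent $i$ has charge at least $1/(N\nu_i)$. Hence $\sum_iq_i/(N\nu_i)\le1/\beta$. As $1/\beta=O(L\log N)$, we obtain (8).

**Step 2: One agent in one round.**

Fix a round with final horizon $h$, and let $E_i$ be the function at its start. Call a move *useful* if it leaves the agent at a position that is at most $h$ and strictly below the horizon in force during that move. Let $C_i$ be the total charge of the useful moves of agent $i$. Let $P_i,w_i$ and $P_i',w_i'$ be its body and weight at the start and at the end of the round. We claim that

$$
V(P_i',w_i',E_i+hg_i)\le V(P_i,w_i,E_i)-\int_0^hg_i(y_i(s))\,ds-\frac{C_i}{16}. \tag{11}
$$

To see this, follow the quantity

$$
\Phi=V(P,w,E_i+tg_i)+\int_0^tg_i(y_i(s))\,ds,\qquad t=\min\{s_i,h\},
$$

through the moves of the agent, where $P$ and $w$ are its current body and weight. The weight update after a move does not increase $\Phi$, by Lemma 2.5(a). For the move itself there are four cases.

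1. The move starts at $s_i>h$. Then $t$ is unchanged and $P$ can only shrink, so $\Phi$ does not increase.
2. It starts at $s_i\le h$ and the test rejects. By Lemma 2.5(d), $\Phi$ falls by at least $w/16$.
3. The test accepts and $s_i+u\le h$. By (2), $\Phi$ falls by $wD(u)\ge0$. If the move is useful, then $u<U$, and the fall is at least $w/16$ by (5).
4. The test accepts and $s_i\le h<s_i+u$. By (3), applied with step length $h-s_i$, $\Phi$ does not increase.

Every useful move belongs to case 2 or case 3. Initially $t=0$ and finally $t=h$, so (11) follows.

We also claim that

$$
\text{if the horizon is lowered during the round, then }\sum_{i=1}^NC_i\ge\frac\eta4. \tag{12}
$$

Consider the last stage that lowers it, say from $H$ to $h<H$, and let $k$ agents be active in that stage. By Lemma 2.2, at least $k/4$ of them end the stage at positions at most $h$. These agents did not reach $H$, so by (6) each has charges totalling at least $\eta/k$ in the stage. All those moves are useful, which proves (12).

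**Step 3: Decrease of the total potential.**

Between rounds, define
$$\mathcal V=\sum_{i=0}^NV(P_i,w_i,E_i).$$
Initially $\mathcal V=0$. We examine the change $\Delta\mathcal V$ in one round.

In a null round the functions $E_i$ do not change, so the agents' terms do not increase. The halfspace removed from $P_0$ contains the mean $(\bar c,\bar v)$. Lemma 2.5(d) gives $\Delta\mathcal V\le-\eta/16$.

In a serious round each $E_i$, including $E_0$, becomes $E_i+hg_i$. Let $H_1\ge h$ be the horizon chosen in Part 1. By (3), the coordinator's term increases by at most $h\bar v$. If $h=H_1<T-\tau$, then (2) and (5) improve this bound to $h\bar v-\eta/16$.

For $h>0$, the bound on $\|c-\bar c\|$, inequality (7) and the condition $p(\bar c)\ge\bar v$ give

$$
\sum_{i=1}^N\ell_i(\bar y_i,c)\ \ge\ \sum_{i=1}^N\ell_i(\bar y_i,\bar c)-\frac1T\ \ge\ \bar v-\frac2T .
$$

Since $g_i$ is affine, the integrals in (11) add up to at least $h\bar v-2h/T$. This holds trivially for $h=0$ as well. Adding (11) over the agents to the bound for the coordinator, we find that the terms $h\bar v$ cancel, and

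$$
\Delta\mathcal V\le\frac{2h}T-\frac1{16}\sum_{i=1}^NC_i-\begin{cases}\eta/16&\text{if }h=H_1<T-\tau,\\0&\text{otherwise.}\end{cases}
$$

If $h<H_1$, we can apply (12). If $h=H_1=T-\tau$, the run ends with $\tau=T$. Hence every serious round has $\Delta\mathcal V\le2h/T$, and every serious round that does not end with $\tau=T$ has $\Delta\mathcal V\le2h/T-\eta/64$.

The lengths $h$ of the serious rounds add up to at most $T$. Also $R\eta/64\ge28L$. So when the algorithm stops,

$$
\mathcal V\le2\ \ \text{ if }\tau=T,\qquad\qquad \mathcal V\le2-28L\ \ \text{ if }\tau<T. \tag{13}
$$

**Step 4: A lower bound on the potential, and the output.**

Let $v^+=\max\{v:(\lambda,v)\in P_0\}$ at the end of the run. We apply Lemma 2.5(b) to each party with $M=2BT$. Note that $2M\Gamma^{-5}\le4/\Gamma$.

Every stored function satisfies $p^j\ge-B$ on the ball $\|\lambda\|\le\Lambda$. So $P_0$ contains all points of $P_0^0$ with $v\le-B$, and $\mathrm{vol}\,P_0\ge\frac14\mathrm{vol}\,P_0^0$. Taking $K=P_0$ and using $(m+1)\eta\le2$, we get

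$$
V(P_0,\eta,E_0)\ge\tau v^+-\frac4\Gamma-12L .
$$

By soundness, $K_i\subseteq P_i$. By Assumption 2.3,
$$\mathrm{vol}\,K_i\ge\tfrac14\rho^{n_i}\,\mathrm{vol}\,P_i^0\ge\Gamma^{-(n_i+1)}\,\mathrm{vol}\,P_i^0 .$$
The point $z_i^*=(x_i^*,f_i(x_i^*))$ lies in $K_i$, and $n_i+1\le\nu_i$. Therefore

$$
V(P_i,w_i,E_i)\ge-E_i(z_i^*)-\frac4\Gamma-6\nu_iw_iL .
$$

Feasibility of $x^*$ gives $\sum_{i=1}^N E_i(z_i^*)=\tau F^*$. Summing, and using (10) and $4(N+1)/\Gamma\le1\le L$, we obtain

$$
\mathcal V\ge\tau(v^+-F^*)-25L. \tag{14}
$$

Now compare (13) and (14). If $\tau=T$, then $v^+-F^*\le27L/\Gamma^2\le27/\Gamma\le\varepsilon/4$. If $\tau<T$, then $\tau(v^+-F^*)\le2-3L<0$, so $v^+<F^*$. In both cases
$$v^+\le F^*+\varepsilon/4<2B .$$

Thus at least one null round occurred, and the output is well defined. Since $|p^j|\le B$ on the ball, the definition of $P_0$ and the minimax theorem give

$$
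v^+=\max_{\|\lambda\|\le\Lambda}\min_jp^j(\lambda)=\max_{\|\lambda\|\le\Lambda}\sum_j\pi_jp^j(\lambda).
$$

Replacing $\pi$ by $\hat\pi$ changes the last expression by at most $\varepsilon/2$. Replacing each $p^j$ by the exact sum in (7) changes it by at most $1/T\le\varepsilon/4$. Hence

$$
\max_{\|\lambda\|\le\Lambda}\ \sum_{i=1}^N\ell_i\big((\hat x_i,\hat r_i),\lambda\big)\le F^*+\varepsilon,
$$

which is (9). Each $\bar y_i^j$ is an average of accepted points, so $(\hat x_i,\hat r_i)$ is a convex combination of accepted points. □

**Theorem 3.4.** Let Assumptions 2.1 and 2.3 hold, let $0<\varepsilon\le1$, and let $L=\ln\lceil100N/(\rho\varepsilon)\rceil$. With the exact test, the algorithm returns an $\varepsilon$-solution $\hat x$ of (1). Moreover:

(i) It has $O(mL)$ rounds. In total it uses $O(mL)$ long sweeps and $O(mL\log N)$ short sweeps, and every transmitted number has $O(L+\log(n+m))$ bits.

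(ii) Agent $i$ makes $O((n_i+m)L\log^2N)$ measurements. If all $n_i=m$, the average over the agents is $O(mL\log N)$.

*Proof.* The exact test accepts only points of the convex set $K_i$. By Lemma 3.3, $\hat x_i\in\Omega_i$ and $f_i(\hat x_i)\le\hat r_i$. Then (9) gives $F(\hat x)\le F^*+\varepsilon$. Since $F(\hat x)\ge-N$ and $F^*\le N$, it also gives

$$
\Big\|\sum_{i=1}^N(A_i\hat x_i-d_i)\Big\|\le\frac{2N+\varepsilon}\Lambda\le\varepsilon .
$$

Part (ii) is (8), because each test makes one measurement.

There are at most $R$ rounds. Each uses at most two long sweeps and $4J+1$ short ones, and the output uses one more long sweep. Horizons and positions are multiples of $\gamma$ in $[0,T]$. All other transmitted numbers, their required inverse precisions, and $1/\gamma$ are bounded by a fixed polynomial in $\Gamma(n+m)$. This proves (i). □

### 3.3. Gradient measurements without cost values

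We now turn to the setting of [25]. The exact test is unavailable there, because it uses the value $f_i(x)$. We replace it by a sound test that certifies a point only after halving its distance from the current allocation. This is enough to reduce the error by a constant factor.

**Theorem 3.5.** Let Assumptions 2.1 and 2.4 hold, and let messages consist of real numbers. There is a deterministic algorithm that measures only gradients and produces allocations $x^0=(d_1,\dots,d_N),x^1,x^2,\dots$ with

$$
\sum_{i=1}^Nx_i^k=\sum_{i=1}^Nd_i,\qquad \|x^k-x^*\|^2\le\kappa\Big(\frac34\Big)^k\|x^0-x^*\|^2 .
$$

Passing from $x^k$ to $x^{k+1}$ takes $O(m\log(N\kappa))$ long sweeps, $O(m\log(N\kappa)\log N)$ short sweeps, and $O(m\log^2(N\kappa)\log^2N)$ gradient measurements by each agent.

*Proof.* We show how to pass from a feasible $x$ to a feasible $x^+$ with

$$
F(x^+)-F^*\le\tfrac34\,(F(x)-F^*). \tag{15}
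$$

This suffices, since every feasible $x$ satisfies
$$\tfrac\omega2\|x-x^*\|^2\le F(x)-F^*\le\tfrac\theta2\|x-x^*\|^2 .$$

**Step 1: Normalization.**

With one measurement each and four sweeps, the agents compute

$$
\bar g=\frac1N\sum_{i=1}^N\nabla f_i(x_i),\qquad \sigma=\Big(\sum_{i=1}^N\|\nabla f_i(x_i)-\bar g\|^2\Big)^{1/2}.
$$

The number $\sigma$ is the norm of the gradient of $F$ along the feasible affine subspace. If $\sigma=0$, then $x=x^*$ and we take $x^+=x$. Otherwise put $a=\sigma/\omega$. Strong convexity gives $\|x-x^*\|\le a$, and smoothness gives $F(x)-F^*\ge\sigma^2/(2\theta)$. Define

$$
\varphi_i(u)=\frac{f_i(x_i+au)-f_i(x_i)-a\,\bar g^Tu}{2\theta a^2}.
$$

One measurement yields $\nabla\varphi_i(u)$. We have $\varphi_i(0)=0$, and on the unit ball
$$\|\nabla\varphi_i(u)\|\le\frac{\sigma+\theta a}{2\theta a}\le1 .$$
So the problem

$$
\min\ \sum_{i=1}^N\varphi_i(u_i)\quad\text{subject to}\quad\sum_{i=1}^Nu_i=0,\qquad\|u_i\|\le1, \tag{16}
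$$

satisfies Assumption 2.3 with $\rho=1$. Its optimal value is $-\Delta$, where

$$
\Delta=\frac{F(x)-F^*}{2\theta a^2}\ge\frac1{4\kappa^2}.
$$

Set $\varepsilon=1/(16\kappa^2)$, so that $\varepsilon\le\Delta/4$, and set $Q=\lceil\log_2(2N/\varepsilon)\rceil$.

**Step 2: A sound test from $Q+1$ gradients.**

To test $(u,r)\in P_i^0$, the agent measures $\nabla\varphi_i(2^{-j}u)$ for $j=0,\dots,Q$ and computes

$$
S=\sum_{j=1}^Q2^{-j}\,u^T\nabla\varphi_i(2^{-j}u).
$$

The function $\chi(t)=\varphi_i(tu)$ is convex and $1$-Lipschitz on $[0,1]$, with $\chi(0)=0$. Convexity gives, for $j\ge1$,

$$
2\big(\chi(2^{-j})-\chi(2^{-j-1})\big)\le2^{-j}\chi'(2^{-j})\le\chi(2^{1-j})-\chi(2^{-j}).
$$

Summing over $j=1,\dots,Q$, we obtain

$$
2\varphi_i(u/2)-2^{-Q}\le S\le\varphi_i(u)+2^{-Q}.
$$

If $r<S-2^{-Q}$, then $r<\varphi_i(u)$. The test then rejects with the halfspace $\{(u',r'):r'-r<\nabla\varphi_i(u)^T(u'-u)\}$, which is sound. Otherwise the test accepts, and in this case

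$$
2\varphi_i(u/2)\le r+\varepsilon/N. \tag{17}
$$

**Step 3: The new allocation.**

Run the algorithm of Section 3.1 on (16) with this test, and let $(\hat u_i,\hat r_i)$ be the output. Condition (17) defines a convex set, so by Lemma 3.3 the output satisfies it. With $\zeta=\sum_i\hat u_i$, inequality (9) gives

$$
2\sum_{i=1}^N\varphi_i(\hat u_i/2)+\Lambda\|\zeta\|\le-\Delta+2\varepsilon .
$$

The agents compute $\zeta$ in two sweeps and set $u_i=(\hat u_i-\zeta/N)/2$. Then $\sum_iu_i=0$ and $\|u_i\|\le1$. Since $\varphi_i$ is $1$-Lipschitz on the unit ball and $\Lambda\ge1$,

$$
\sum_{i=1}^N\varphi_i(u_i)\le\sum_{i=1}^N\varphi_i(\hat u_i/2)+\frac{\|\zeta\|}2\le-\frac\Delta2+\varepsilon\le-\frac\Delta4 .
$$

The point $x_i^+=x_i+au_i$ is feasible, and $F(x^+)-F(x)=2\theta a^2\sum_i\varphi_i(u_i)$. This proves (15).

Finally, $L$ and $Q$ are both $O(\log(N\kappa))$. The sweeps are counted as in Theorem 3.4. The bound on measurements is (8) multiplied by $Q+1$. □

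**Remark 3.6.** The counts per link and per agent do not depend on the topology of $\mathcal G$, although the duration of a sweep grows with the depth of the tree. For fixed $N$, Theorem 3.4(i) gives $O(m^2L(L+\log(n+m)))$ bits per link. For $n=m$ this is the order of the classical upper bound of Tsitsiklis and Luo [22] for two processors minimizing a sum of two convex functions.

## 4. EXAMPLES

### 4.1. The measurement count is nearly optimal

We recall a classical lower bound [20] (see also [3]). There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and consider the Lipschitz convex functions with values in $[-1,1]$ on an $m$-dimensional cube. Any deterministic method that minimizes all of them to accuracy $\varepsilon$, using values and subgradients, needs at least $c_0m\ln(1/\varepsilon)$ queries in the worst case.

Take $n_j=m$, $A_j=I_m$, $d_j=0$ and $\Omega_j=[-m^{-1/2},m^{-1/2}]^m$ for all $j$, so that $\rho=m^{-1/2}$. Fix an agent $i$, and let $f_j=0$ for $j\ne i$. Every $x_i\in\Omega_i$ is part of a feasible allocation, since another agent can take $-x_i$. So an $\varepsilon$-solution minimizes $f_i$ on the cube to accuracy $\varepsilon$.

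Under any deterministic algorithm, even one with unlimited communication, agent $i$ must therefore make $c_0m\ln(1/\varepsilon)$ measurements on some instance. For $\varepsilon\le\min\{\varepsilon_0,1/(Nm)\}$, the per-agent bound of Theorem 3.4(ii) exceeds this by a factor $O(\log^2N)$ only.

### 4.2. A trigger based on disagreement of allocations

Our proofs do not use the convergence theorem of [25], and the following example shows that it needs a correction. The gradient threshold in [25, eq. (4)] is at least $\alpha\beta_1\|\sum_ja_{ij}(x_i-x_j)\|$, evaluated at the last samples, where $\alpha,\beta_1>0$ are parameters of that paper. In resource allocation this term need not vanish at the optimum.

Take two agents joined by an edge of weight $1$, with $m=1$, $f_i(x)=\frac12(x-d_i)^2$ and $d_1\ne d_2$. Then $x_i^*=d_i$. Start the dynamics [25, eq. (2)] at $x_i(0)=d_i+a$, with the auxiliary variables $y_i$ and $z_i$ of that paper equal to zero.

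By symmetry the Laplacian terms vanish. Until the next gradient event, the error $u=x_i-d_i$ obeys $\dot u=-a-y_i$ and $\dot y_i=u$. Hence
$$u(t)=a(\cos t-\sin t).$$
The sampling error is at most $(1+\sqrt2)|a|$. If $0<(1+\sqrt2)|a|<\alpha\beta_1|d_1-d_2|$, no further gradient event occurs, and $x(t)$ oscillates forever.

Thus [25, Theorem 3.4] fails as stated, whatever the positive parameters. Theorem 3.5 above gives exact exponential convergence for the same problem class, by a different algorithm.

## 5. CONCLUSIONS

For bounded convex allocation problems with $m$ coupling constraints, $\tilde O(m)$ price rounds and $\tilde O(n_i+m)$ measurements by agent $i$ can be achieved in the same run, on any connected network with a rooted spanning tree. The product of the outer and inner complexities in price decomposition is thereby replaced by their sum. For the smooth strongly convex problem of [25], the same holds with gradient measurements alone, up to further logarithmic factors.

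We have not settled whether the additive term $m$ is necessary for agents with $n_i\ll m$ when only $\tilde O(m)$ rounds are allowed. The algorithm also computes Gibbs means and relative entropies exactly. Replacing them by sampled estimates, as was done for the center-of-gravity method in [2], is the natural route to a polynomial-time implementation.
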